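\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Shallow quantum circuits cannot decode noncommuting\\
binary-input channels at the Holevo rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reaching the Holevo capacity of a classical-quantum channel generally takes a
collective measurement. We ask how deep a quantum circuit this requires when
classical post-processing is free. Fix a binary-input channel whose two
finite-dimensional output states do not commute. We prove that, for every code,
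a receiver whose light cones contain $s$ qudits on average falls short of
capacity by at least $c/s$, where $c>0$ depends only on the channel and the qudit
dimension. Coming within $\eps$ of capacity therefore takes
$\log_2(1/\eps)-O(1)$ layers of two-qudit gates. The receiver may use any number
of ancillas in any entangled state, and it may finish with a Clifford circuit of
any size. Classical feed-forward to later quantum gates counts as part of the
circuit. The light-cone bound is tight up to a polynomial, since
$s=O(\eps^{-2}\log(1/\eps))$ suffices. The proof shows that, as long as a random
fraction of the outputs much larger than $\eps$ is missing, the receiver must
store essentially the whole quantum part of the other outputs.
\end{abstract}

\section{Introduction}

The Holevo-Schumacher-Westmoreland theorem \cite{Hol98,SW97} gives the capacity
of a channel with classical inputs and quantum outputs (a cq channel). Wilde and
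Guha \cite{WG13} showed that Arikan's polar codes \cite{A09} attain its symmetric
version $I(W)$. Both results leave the receiver with a measurement that acts
jointly on all $N$ channel outputs, and this measurement is the main obstacle to
using them.

Wilde, Landon-Cardinal, and Hayden \cite{WLH13} asked how much of the decoder
has to be collective. They recovered $N\cdot I(W_{\rm acc})$ of the bits of a
polar code from coherently processed product measurements, where
$I(W_{\rm acc})$ is the accessible information. They expected the other bits to
need a collective strategy, and they stressed that decoding delay should be
small. Later work has produced efficient decoders for symmetric pure-state
channels and their heralded mixtures \cite{R17,PR22}, with $O(N\log N)$
operations in the case of polar codes \cite{MPPR26}. All of these decoders run
long quantum computations.

Less is known about what is unavoidable. Converse theorems cover product
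measurements \cite{FN98}, Gaussian optical receivers \cite{TG14}, and
interferometers with single-mode detectors \cite{RMG17}. They leave open an
attractive possibility. A few layers of entangling gates, perhaps with a
specially prepared ancilla state, might turn the outputs into classical data
that retain the full Holevo rate. A classical computer would do the rest.

We rule this out. By a \emph{circuit receiver} we mean a quantum circuit acting
on the channel outputs and on arbitrary ancillas, followed by a measurement of
every qudit and by unlimited classical processing. Its \emph{spread} is the
average number of qudits in the forward light cone of a channel output.
Section~\ref{sec:model} has the precise definitions.

\begin{theorem}\label{thm:intro}
Let $W:x\to\rho_x$ be a binary-input cq channel with finite-dimensional outputs
and capacity $C$, and suppose that $\rho_0\rho_1\neq\rho_1\rho_0$. There is a
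constant $c>0$, depending only on $W$ and the qudit dimension, with the following
property. For every $N$, every random input $X\in\{0,1\}^N$, and every circuit
receiver with spread $s$ and outcome $Y$,
\begin{equation}
\frac1N I(X;Y)\le C-\frac{c}{s}.
\end{equation}
In particular, a receiver with $L$ layers of two-qudit gates loses at least
$c\,2^{-L}$ bits per channel use.
\end{theorem}

If the two states commute, a product measurement attains capacity. So a
binary-input channel can be decoded at capacity in bounded depth exactly when it
is a classical channel.

It may seem that a shallow circuit is just a measurement on short blocks, but it
can be much more. Its light cones overlap, possibly along an expander graph, so
there need be no blocks to analyze separately. With ancillas, gate teleportation
\cite{GC99} performs any stabilizer measurement in constant depth. With enough
shared entanglement, separate measurements of the individual outputs can even
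approximate an arbitrary joint measurement \cite{V03}. Du et al.\ \cite{DCY26}
have recently shown that shallow measurements fail to distinguish certain
many-body states. In our problem the states are not ours to choose. Every
codeword is a product state, and the code may be designed to suit the receiver.

Our proof passes through a second result. Suppose that a random fraction
$\delta$ of the outputs arrives late. The receiver may process the early outputs
in any way and keep any amount of classical data. If its gap to capacity is much
smaller than $\delta$, we show that it must still store about $K$ qubits for each
early output. Here $K$ is the entropy of the quantum part in the Koashi-Imoto
decomposition of the output states, and this value is optimal. A circuit of
spread $s$, on the other hand, can measure everything except about $\delta sN$
qudits before the late outputs arrive. Taking $\delta$ to be a small multiple of
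$1/s$ gives Theorem~\ref{thm:intro}.

The same argument covers larger input alphabets, provided the output states are
linearly independent operators. It also allows a final Clifford circuit of any
size, and it bounds the width of the receiver as well as its depth. It does not
cover instantaneous global feed-forward: a measurement result that controls a
later quantum gate extends the light cones like any other wire.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:KI} proves a lemma
about a single channel use. Section~\ref{sec:main} contains the storage theorem
and the main result. We apply them to polar codes and the pure-loss bosonic
channel in Section~\ref{sec:apps}, and we compare them with achievable schemes
in Section~\ref{sec:tight}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base two. We write $H$ for the von Neumann entropy, $D$ for the
quantum relative entropy, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the
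fidelity. All systems are finite-dimensional.

Let $W:x\to\rho_x$ be a cq channel with finite input alphabet $\mathcal X$ and
output system $B$. Fix a distribution $p$ on $\mathcal X$ and set
\begin{equation}
\tau\equiv\sum_x p_x\rho_x,\qquad \chi\equiv\sum_x p_xD(\rho_x\|\tau).
\end{equation}
We make two assumptions throughout:
\begin{itemize}
\item[(A1)] $\tau$ is invertible.
\item[(A2)] The operators $\rho_x$, $x\in\mathcal X$, are linearly independent.
\end{itemize}
For a binary alphabet, (A2) says only that $\rho_0\ne\rho_1$.

A random input $X=(X_1,\ldots,X_N)$ and the outputs $B_1,\ldots,B_N$ have the
joint state
\begin{equation}
\omega\equiv\sum_{x^N}\Pr\{X=x^N\}\,\proj{x^N}\otimes
\rho_{x_1}\otimes\cdots\otimes\rho_{x_N}.
\end{equation}
For $U\subseteq[N]$, we write $X_U$ and $B_U$ for the inputs and outputs indexed
by $U$. Let $D_j\equiv\E\,D(\rho_{X_j}\|\tau)$. We call $X$ \emph{admissible} if
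\begin{equation}\label{eq:adm}
\sum_{j=1}^N D_j\le N\chi .
\end{equation}
Two choices of $p$ matter to us. If $p$ achieves capacity, then $\chi=C$ and
$D(\rho_x\|\tau)\le C$ for all $x$ \cite{SW01}, so \emph{every} input is
admissible. If $p$ is uniform, then $\chi=I(W)$, and every input with uniform
marginals is admissible. In both cases, (A1) holds once $B$ is restricted to the
span of the supports of the $\rho_x$.

Expanding the relative entropies gives, for every $U$,
\begin{equation}\label{eq:golden}
I(X;B_U)+D\big(\omega_{B_U}\big\|\tau^{\otimes U}\big)=\sum_{j\in U}D_j .
\end{equation}
If $Y$ is the outcome of a measurement of the outputs, we define the \emph{gap}
\begin{equation}\label{eq:gap}
\eps\equiv\chi-\tfrac1N I(X;Y).
\end{equation}
It is nonnegative for admissible $X$, by \eqref{eq:golden} and data processing.
If $X$ encodes a uniform message of rate $R$, and the message can be recovered
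from $Y$ with error probability $P_e$, then Fano's inequality gives
\begin{equation}\label{eq:fano}
\eps\le \chi-R+RP_e+1/N .
\end{equation}

We use two continuity bounds. First, by the Alicki-Fannes-Winter inequality
\cite{W16}, there is a function $\varphi$ with $\varphi(a)\to0$ as $a\to0$ such
that
\begin{equation}\label{eq:AFW}
\|\sigma-\sigma'\|_1\le a\quad\Longrightarrow\quad
|H(P|P')_\sigma-H(P|P')_{\sigma'}|\le\varphi(a)
\end{equation}
whenever $\dim P\le\max\{|\mathcal X|,\dim B\}$. The function $\varphi$ does not
depend on $\dim P'$.

Second, given a fixed orthonormal basis, let $\psi(\sigma)$ be the canonical
purification of a state $\sigma$, that is, the projector onto
$\sum_i\sqrt\sigma|i\rangle\otimes|i\rangle$. In a product basis,
$\psi(\sigma\otimes\sigma')=\psi(\sigma)\otimes\psi(\sigma')$. The
Powers-St\o rmer inequality \cite{PS70} gives
\begin{equation}\label{eq:PS}
\|\psi(\sigma)-\psi(\sigma')\|_1\le2\big\|\sqrt\sigma-\sqrt{\sigma'}\big\|_2
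\le2\,\|\sigma-\sigma'\|_1^{1/2}.
\end{equation}

\section{The Koashi-Imoto Decomposition}\label{sec:KI}

Koashi and Imoto \cite{KI02} (see also \cite{HJPW04}) proved that there is a
decomposition
\begin{equation}
B=\bigoplus_b B'_b\otimes B''_b,\qquad
\rho_x=\bigoplus_b q_{b|x}\,\rho_{x,b}\otimes\nu_b\quad\text{whenever }p_x>0,
\end{equation}
with the following property. Every quantum channel on $B$ that fixes all of
these states $\rho_x$ acts on the $b^{\rm th}$ block as ${\rm id}\otimes\Phi_b$,
where $\Phi_b(\nu_b)=\nu_b$. Thus the label $b$ is classical, the factor $B''_b$
is redundant, and the factor $B'_b$ cannot be touched. Write
$\tau=\bigoplus_b q_b\,\tau_b\otimes\nu_b$ and define
\begin{equation}
K\equiv\sum_b q_bH(\tau_b)\le\log\dim B .
\end{equation}
Each $\tau_b$ is invertible by (A1). So if $K=0$, then every $B'_b$ is
one-dimensional and the states commute. In other words, $K>0$ whenever two
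states in the support of $p$ fail to commute.

For independent copies of the source, $K$ is the number of qubits per copy that
blind compression needs when classical storage is free \cite{KI01,BHJW01}. A
decoder has an easier task than such a compressor. Its inputs come from a code
of its own choosing, and it need not reproduce the states. The following lemma
is the only part of the compression theory that we use. It is a routine
consequence of approximate recoverability, which is used in a similar way in
\cite{WCD26}.

Fix a basis of $B$ that is a product basis in each block, and let $A$ be the
purifying system in $\psi(\tau)$. Then $A=\bigoplus_bA'_b\otimes A''_b$ as well.
Let $\mathcal S$ be the channel from $A$ to $A'\equiv\bigoplus_bA'_b$ that
measures $b$ and discards $A''_b$. For a channel $\mathcal M$ with input $B$, let
$\chi(\mathcal M)\equiv\sum_xp_xD(\mathcal M(\rho_x)\|\mathcal M(\tau))$.

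\begin{lemma}\label{lem:rigid}
For every $\eta>0$ there is $\lambda(\eta)>0$ such that the following holds. If
$\mathcal M$ is a channel from $B$ to any system $Z$ and
$\chi(\mathcal M)\ge\chi-\lambda(\eta)$, then the state
$(\mathcal S\otimes\mathcal M)(\psi(\tau))$ satisfies
\begin{equation}
H(A'|Z)\le-K+\eta .
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. Then there are channels $\mathcal M_n$ with outputs $Z_n$ such that
$\chi(\mathcal M_n)\to\chi$ and $H(A'|Z_n)>-K+\eta$. By the universal recovery
theorem \cite{JRSWW18}, there are channels $\mathcal R_n$ from $Z_n$ to $B$ with
\begin{equation}
D(\rho\|\tau)-D(\mathcal M_n(\rho)\|\mathcal M_n(\tau))\ge
-2\log F\big(\rho,\mathcal R_n\circ\mathcal M_n(\rho)\big)
\end{equation}
for all states $\rho$. Averaging over $\rho=\rho_x$ shows that
$\mathcal R_n\circ\mathcal M_n(\rho_x)\to\rho_x$ whenever $p_x>0$. The channels
on $B$ form a compact set, so a subsequence of $\mathcal R_n\circ\mathcal M_n$
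converges to a channel $\Phi$ that fixes these states. By the Koashi-Imoto
property,
\begin{equation}
(\mathcal S\otimes\Phi)(\psi(\tau))=
\bigoplus_bq_b\,\psi(\tau_b)_{A'_bB'_b}\otimes\nu_b ,
\end{equation}
and this state has $H(A'|B)=-K$. But applying $\mathcal R_n$ cannot decrease the
conditional entropy, so continuity gives $H(A'|B)\ge-K+\eta$, a contradiction.
\end{proof}

\section{Decoding Near the Holevo Rate}\label{sec:main}

\subsection{Two Kinds of Receiver}\label{sec:model}

Fix a qudit dimension $d\ge\max\{2,\dim B\}$. We take $d$ to be a power of two,
so that a qudit is also a group of $\log d$ qubits. A \emph{circuit receiver}
has one qudit for each channel output and any finite number of ancilla qudits.
The ancillas start in an arbitrary joint state, independent of the input and the
outputs. The receiver applies a fixed sequence of gates, each an arbitrary
quantum channel on some set of qudits. It then measures every qudit in the
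computational basis, and $Y$ is any function of the results. A measurement in
mid-circuit is a gate, and so is any operation that copies its result or is
controlled by it. The receiver may depend on the code in any way.

The \emph{light cone} $\Gamma_j$ of output $j$ is built as follows. Start with
the qudit that holds $B_j$ and go through the gates in order. Whenever a gate
touches the current set, add all of that gate's qudits. The \emph{spread} is
\begin{equation}
s\equiv\frac1N\sum_{j=1}^N|\Gamma_j| .
\end{equation}
If the circuit has $L$ layers, each made of disjoint gates on at most two qudits,
then $s\le2^L$. If these gates also act only on nearest neighbors in the lattice
$\mathbb Z^k$, then $s\le(2L+1)^k$.

A circuit receiver \emph{with a Clifford tail} applies, in addition, an arbitrary
Clifford unitary to all of its qubits just before the final measurement. The
tail does not count towards the spread or the depth.

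A \emph{split receiver with $t$ late outputs} is not limited in computational
power. A set $T\subseteq[N]$ of size $t$ is chosen uniformly at random,
independently of $X$, and is announced to the receiver. Let $S=[N]\setminus T$.
The receiver first applies a channel $\mathcal N_T$ to $B_S$. Its output
$Z=Y_TQ_T$ consists of a classical register $Y_T$ and a quantum register $Q_T$.
The receiver then performs any measurement on $ZB_T$, with outcome $Y$. Its gap
and its \emph{storage} are
\begin{equation}
\eps\equiv\chi-\tfrac1N\E_T\,I(X;Y),\qquad \E_T\log\dim Q_T .
\end{equation}

\subsection{Early Outputs Must Be Stored}

\begin{theorem}\label{thm:late}
Assume (A1) and (A2). For every $\eta>0$ there is $\theta\in(0,1]$, depending
only on $W$, $p$, and $\eta$, such that the following holds. Let $X$ be an
admissible input of length $N$, and let $1\le t\le N/2$. If a split receiver with
$t$ late outputs has gap $\eps$ with
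\begin{equation}\label{eq:hyp}
\eps N+1\le\theta t,
\end{equation}
then its storage is at least $(K-\eta)(N-t)$.
\end{theorem}

The idea is as follows. Once slightly more than $\eps N$ outputs are removed, the
code is above capacity, and a typical remaining output is almost independent of
all the others. This is a quantum version of known facts about good classical
codes \cite{SV97,PSS07}. Next, $\mathcal N_T$ loses at most $\eps N$ bits in
total. We spread this loss thinly by revealing some input symbols at random, in
the manner of the pinning lemma \cite{M08}. We reveal many more than $\eps N$
symbols, so that the loss on a typical further symbol is small. We also reveal
many fewer than $t$, so that the independence survives. Lemma~\ref{lem:rigid}
then applies to almost every early output, and a canonical purification lets us
add up the conclusions.

\begin{proof}
\emph{Step 1: two global bounds.} Since $I(X;B_{[N]})\ge\E_TI(X;Y)$, equations
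\eqref{eq:adm} and \eqref{eq:golden} give
\begin{equation}\label{eq:budget1}
D\big(\omega_{B_{[N]}}\big\|\tau^{\otimes N}\big)\le\eps N .
\end{equation}
For fixed $T$, the systems $Z$ and $B_T$ are in a product state given $X$. Hence
$I(X;Y)\le I(X;Z)+I(X;B_T)$. Also $I(X;B_S)+I(X;B_T)\le N\chi$, by
\eqref{eq:adm} and \eqref{eq:golden}. Together these give
$I(X;B_S)-I(X;Z)\le N\chi-I(X;Y)$, and therefore
\begin{equation}\label{eq:budget2}
\E_T\big[H(X|Z)-H(X|B_S)\big]\le\eps N .
\end{equation}

\emph{Step 2: local versions of the bounds.} For $V\subseteq[N]$ and
$j\in[N]$, define the local loss
\begin{equation}
\ell_j(T,V)\equiv H(X_j|ZX_V)-H(X_j|B_SX_V).
\end{equation}
It is nonnegative by data processing. For $U\subseteq[N]\setminus\{j\}$, define
\begin{equation}\label{eq:edef}
e_j(U,V)\equiv D\big(\omega_{B_jB_UX_V}\big\|\tau\otimes\omega_{B_UX_V}\big)
=-H(B_j|B_UX_V)-\Tr\{\omega_{B_j}\log\tau\}.
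\end{equation}
It is nonnegative, and it is nondecreasing in $U$ by strong subadditivity.

Let $u\equiv(\eps N+1)/t\le\theta$ and $m\equiv\lceil t\sqrt u\,\rceil$. Since
$t\sqrt u\ge1$, we have $t\sqrt u\le m\le2t\sqrt u$. Independently of $T$, draw
$j_1,\ldots,j_m$ independently and uniformly from $[N]$, and let
$V_r=\{j_1,\ldots,j_r\}$. Set $V=V_r$ for a uniformly random
$r\in\{0,\ldots,m-1\}$. Finally, draw $J$ uniformly from $S$. We claim that
\begin{align}
\E\,\ell_J(T,V)&\le2\sqrt u,\label{eq:local1}\\
\E\,e_J(S\setminus\{J\},V)&\le(1+2\log|\mathcal X|)\sqrt u.\label{eq:local2}
\end{align}

To prove \eqref{eq:local1}, fix $T$ and let
$\Lambda(U)\equiv H(X_U|Z)-H(X_U|B_S)$. The chain rule gives
$\Lambda(U\cup\{j\})-\Lambda(U)=\ell_j(T,U)$. So $\Lambda$ is nondecreasing, and
\begin{equation}
\sum_{r=0}^{m-1}\ell_{j_{r+1}}(T,V_r)=\Lambda(V_m)\le\Lambda([N]).
\end{equation}
The index $j_{r+1}$ is uniform and independent of $T$ and $V_r$. Taking
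expectations and using \eqref{eq:budget2}, we find
\begin{equation}
\E\,\frac1N\sum_{j=1}^N\ell_j(T,V)\le\frac{\eps N}{m}\le\sqrt u .
\end{equation}
The terms are nonnegative and $|S|\ge N/2$, so \eqref{eq:local1} follows.

To prove \eqref{eq:local2}, fix $V$. Let $\pi$ be a uniformly random ordering of
$[N]$, and set
\[
g_i\equiv\E_\pi\,e_{\pi(i)}(\{\pi(1),\ldots,\pi(i-1)\},V).
\]
This is the average of $e_j(U,V)$ over all $U$ of size $i-1$ and all $j\notin U$.
By monotonicity in $U$, we have $0\le g_1\le\cdots\le g_N$. The chain rule
applied to \eqref{eq:edef}, together with \eqref{eq:budget1}, gives
\begin{equation}
\sum_{i=1}^Ng_i=D\big(\omega_{B_{[N]}}\big\|\tau^{\otimes N}\big)
+I(X_V;B_{[N]})\le\eps N+m\log|\mathcal X| .
\end{equation}
The last $t$ terms are each at least $g_{N-t}$, so
\begin{equation}
g_{N-t}\le\frac{\eps N+m\log|\mathcal X|}{t}\le u+2\sqrt u\log|\mathcal X| .
\end{equation}
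Because $V$ is independent of $(T,J)$, the number $g_{N-t}$ is exactly the
expectation of $e_J(S\setminus\{J\},V)$ given $V$. Since $u\le1$, this proves
\eqref{eq:local2}.

\emph{Step 3: a single output.} By (A2), there are Hermitian operators $O_x$ on
$B$ with $\Tr\{O_x\rho_{x'}\}=\delta_{xx'}$. Let $w\equiv\sum_x\|O_x\|_\infty$.
Choose $\kappa>0$ so small that, with $\alpha\equiv\sqrt{2\kappa}$,
\begin{equation}\label{eq:kappa}
\kappa+2\varphi(w\alpha)\le\lambda(\eta/4),\qquad
\varphi(2\sqrt\alpha)\le\eta/4 .
\end{equation}
This choice depends only on $W$, $p$, and $\eta$.

Now fix $T$ and $V$. Call $j\in S$ \emph{good} if $\ell_j(T,V)\le\kappa$ and
$e_j(S\setminus\{j\},V)\le\kappa$. Let $j$ be good, and write
$G\equiv B_{S\setminus\{j\}}X_V$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\|\omega_{B_jG}-\tau\otimes\omega_G\|_1\le\alpha .
\end{equation}
Given $X_j=x$, the output $B_j$ is in the state $\rho_x$ and is independent of
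$G$. So there are positive operators $\omega^x_G$, summing to $\omega_G$, with
\begin{equation}
\omega_{X_jB_jG}=\sum_x\proj x\otimes\rho_x\otimes\omega_G^x .
\end{equation}
(If $j\in V$, the register $X_j$ here is a separate copy.) We compare this state
with
\begin{equation}
\omega^\circ\equiv\sum_xp_x\proj x\otimes\rho_x\otimes\omega_G .
\end{equation}
Since
$\omega^x_G-p_x\omega_G=\Tr_{B_j}\{O_x(\omega_{B_jG}-\tau\otimes\omega_G)\}$,
inequality \eqref{eq:pinsker} implies
\begin{equation}\label{eq:close}
\|\omega_{X_jB_jG}-\omega^\circ\|_1\le w\alpha .
\end{equation}

Define a channel from $B_j$ to $ZX_V$ by
\begin{equation}
\mathcal M_j(\sigma)\equiv
(\mathcal N_T\otimes{\rm id}_{X_V})(\sigma\otimes\omega_G).
\end{equation}
Consider the difference $H(X_j|ZX_V)-H(X_j|B_jG)$, with the first term evaluated
after $\mathcal N_T$ acts. For $\omega$ it equals $\ell_j(T,V)$. For
$\omega^\circ$ it equals $\chi-\chi(\mathcal M_j)$. By \eqref{eq:AFW},
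\eqref{eq:close}, and \eqref{eq:kappa},
\begin{equation}
\chi-\chi(\mathcal M_j)\le\kappa+2\varphi(w\alpha)\le\lambda(\eta/4).
\end{equation}
Lemma~\ref{lem:rigid} now gives
\begin{equation}\label{eq:ideal}
H(A'|ZX_V)\le-K+\eta/4\qquad\text{in the state }
(\mathcal S\otimes\mathcal M_j)(\psi(\tau)).
\end{equation}

\emph{Step 4: all outputs at once.} Keep $T$ and $V$ fixed. Let $\omega^v$ be
the state of $B_S$ given $X_V=v$, and define
\begin{equation}
\Omega\equiv\sum_v\Pr\{X_V=v\}\,\proj v\otimes\psi(\omega^v)_{B_SA_S}.
\end{equation}
The purification is taken in the product basis, so $A_S$ is a tensor product of
systems $A_j$, one for each $j\in S$. Note that $\Omega$ does not depend on $j$.

For a good $j$, inequality \eqref{eq:pinsker} says that the average over $v$ of
$\|\omega^v-\tau\otimes\Tr_{B_j}\omega^v\|_1$ is at most $\alpha$. By
\eqref{eq:PS} and concavity of the square root, $\Omega$ is within
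$2\sqrt\alpha$ in trace norm of
\begin{equation}
\psi(\tau)_{B_jA_j}\otimes\sum_v\Pr\{X_V=v\}\,\proj v\otimes
\psi(\Tr_{B_j}\omega^v).
\end{equation}
Tracing out $A_{S\setminus\{j\}}$ yields
\begin{equation}\label{eq:pure-close}
\|\Omega_{A_jB_jG}-\psi(\tau)\otimes\omega_G\|_1\le2\sqrt\alpha .
\end{equation}

Starting from $\Omega$, apply $\mathcal N_T$ to $B_S$ and $\mathcal S$ to every
$A_j$. By \eqref{eq:pure-close}, \eqref{eq:ideal}, \eqref{eq:AFW}, and
\eqref{eq:kappa}, the resulting state has $H(A'_j|ZX_V)\le-K+\eta/2$ for every
good $j$. For any other $j\in S$, it has $H(A'_j|ZX_V)\le\log\dim B$. Since
$Y_T$ and $X_V$ are classical and conditional entropy is subadditive,
\begin{equation}
-\log\dim Q_T\le H(A'_S|Y_TQ_TX_V)\le\sum_{j\in S}H(A'_j|ZX_V).
\end{equation}
We average over $T$ and $V$ and use $K\le\log\dim B$ to get
\begin{equation}
\E_T\log\dim Q_T\ge(N-t)\Big(K-\frac\eta2-2\log(\dim B)\Pr\{J\text{ is not good}\}\Big).
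\end{equation}
By \eqref{eq:local1}, \eqref{eq:local2}, and Markov's inequality, the probability
here is at most $(3+2\log|\mathcal X|)\sqrt\theta/\kappa$. It remains to choose
$\theta$ so that the last term in the parentheses is at most $\eta/2$.
\end{proof}

\subsection{Main Result}

A circuit with small light cones is a split receiver with small storage.

\begin{lemma}\label{lem:split}
Consider a circuit receiver with spread $s$. For every $t$, there is a split
receiver with $t$ late outputs that has the same outcome statistics and storage
at most $ts\log d$. If the circuit receiver has a Clifford tail, the same holds
with storage at most $2ts\log d$.
\end{lemma}

\begin{proof}
Let $\Gamma_T\equiv\bigcup_{j\in T}\Gamma_j$, so that $\E_T|\Gamma_T|\le ts$.
Call a gate \emph{late} if, when it acts, it touches the light cone built so far
of some $j\in T$. Call it \emph{early} otherwise. An early gate shares no qudit
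with any preceding late gate, and it does not touch $B_T$. So all early gates can
be moved to the front of the circuit and run without $B_T$. The late gates act
only on $\Gamma_T$. Hence, if there is no tail, the split receiver prepares the
ancillas, runs the early gates, measures every qudit outside $\Gamma_T$, and
stores the rest. When $B_T$ arrives, it completes the circuit.

Now suppose that there is a tail. Let $n$ be the total number of qubits, and let
$h=|\Gamma_T|\log d$ be the number in $\Gamma_T$. The tail and the final
measurement amount to measuring an abelian group of Pauli operators with $n$
independent generators. Up to phases, restriction to $\Gamma_T$ is a linear map
from this group to $\mathbb F_2^{2h}$. Its kernel has at least $n-2h$ independent
generators, which act only on the $n-h$ qubits outside $\Gamma_T$. They commute
with the late gates and with the final measurement, so they can be measured right
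after the early gates. The outside qubits then lie in a known subspace of
dimension at most $2^{(n-h)-(n-2h)}=2^h$. This subspace and the qudits of
$\Gamma_T$ together fit into $2h$ qubits.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and suppose that two of the states $\rho_x$ with $p_x>0$ do
not commute. There is a constant $c>0$, depending only on $W$, $p$, and $d$, such
that every admissible input and every circuit receiver with spread $s$, with or
without a Clifford tail, have gap
\begin{equation}
\eps\ge c/s .
\end{equation}
Consequently, a receiver with $L$ layers of two-qudit gates satisfies
$L\ge\log(c/\eps)$. If its gates act on nearest neighbors in $\mathbb Z^k$, then
$2L+1\ge(c/\eps)^{1/k}$.
\end{theorem}

\begin{proof}
We have $K>0$. Let $\theta$ be given by Theorem~\ref{thm:late} for $\eta=K/2$,
and set
\begin{equation}
\delta\equiv\frac{K}{10\,s\log d}\le\frac1{10},\qquad
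t\equiv\lfloor\delta N\rfloor .
\end{equation}
Running independent copies of the input and the receiver side by side preserves
admissibility, the gap, and the spread. So we may take $N$ as large as we like,
and in particular $t\ge1$.

Lemma~\ref{lem:split} gives a split receiver with gap $\eps$ and storage at most
\begin{equation}
2ts\log d\le\frac{KN}5<\frac K2(N-t).
\end{equation}
By Theorem~\ref{thm:late}, condition \eqref{eq:hyp} must fail. That is,
$\eps N+1>\theta\lfloor\delta N\rfloor$. Letting the number of copies grow gives
$\eps\ge\theta\delta$, which is the claim with $c=\theta K/(10\log d)$. The two
depth bounds follow from $s\le2^L$ and $s\le(2L+1)^k$.
\end{proof}

Theorem~\ref{thm:intro} is the case of a binary alphabet and a
capacity-achieving $p$. Indeed, two noncommuting states are distinct, so (A2)
holds and $C>0$. Both letters therefore lie in the support of $p$, and every
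input is admissible.

Assumption (A2) cannot simply be dropped for larger alphabets. The qubit states
$|0\rangle$, $|1\rangle$, $|+\rangle$, $|-\rangle$ with uniform $p$ have
$\chi=K=1$. Yet a sender who uses only the first two reaches capacity with a
product measurement.

Theorem~\ref{thm:late} also shows that the receiver cannot quickly funnel its
quantum data into a small register. Consider a layered circuit of two-qudit
gates with no tail. Call a qudit \emph{live after layer $i$} if a later gate acts
on it. We exclude ancillas that the first $i$ layers have not touched and that
start uncorrelated with everything else, since these can be prepared when they
are needed.

\begin{corollary}\label{cor:width}
Under the assumptions of Theorem~\ref{thm:main}, for every $\eta\in(0,K)$ there
is $c_\eta>0$ such that the following holds. If such a circuit has gap $\eps$ on
an admissible input, and $0\le i<\log(c_\eta/\eps)$, then at least $(K-\eta)N$
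qubits are live after layer $i$.
\end{corollary}

\begin{proof}
Let $n_i$ be the number of live qubits, and let $\theta$ be given by
Theorem~\ref{thm:late} for $\eta/3$. Set $\delta=2^{-i}\eta/(3\log d)$ and
$c_\eta=\theta\eta/(3\log d)$, so that $\delta\le1/3$ and $\eps<\theta\delta$.
After passing to many copies, which preserves $n_i/N$, condition \eqref{eq:hyp}
holds for $t=\lfloor\delta N\rfloor$.

Apply the construction in Lemma~\ref{lem:split} to the first $i$ layers only, and
store the live qudits as well. This gives a split receiver with storage at most
$n_i+2^it\log d\le n_i+\eta N/3$. By Theorem~\ref{thm:late} and
$\delta K\le\eta/3$,
\[
n_i\ge(K-\eta/3)(1-\delta)N-\eta N/3\ge(K-\eta)N . \qedhere
\]
\end{proof}

\section{Polar Codes and the Pure-Loss Bosonic Channel}\label{sec:apps}

Let $W$ be a binary-input channel with noncommuting outputs, and let $p$ be
uniform. For $0<\beta<1/2$, the polar code of \cite{WG13} sends information on
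the synthesized channels with $F(W_N^{(i)})<2^{-N^\beta}$, and its rate $R_N$
tends to $I(W)$. The last synthesized channel has fidelity
$F(\rho_0,\rho_1)^N$, so it carries information once $N$ is large. Its row of the
generator matrix consists of ones. Hence every codeword symbol is uniform,
whatever the frozen bits are, and the input is admissible. Combining
\eqref{eq:fano} with Theorem~\ref{thm:main} and Corollary~\ref{cor:width} gives
the following.

\begin{corollary}
For a binary-input channel with noncommuting outputs, circuit receivers that
decode these polar codes with error probability $P_e\to0$ have spread tending to
infinity. Suppose further that $I(W)-R_N$ and $P_e$ are $O(N^{-a})$ for some
$0<a\le1$. Then the spread is $\Omega(N^a)$. In that case a circuit of two-qudit
gates has at least $a\log N-O(1)$ layers, and the number of its live qubits,
summed over the layers, is at least $(aK-o(1))N\log N$.
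\end{corollary}

Thus $N\log N$, the running time that \cite{WLH13} set as its best hope, is a
lower bound on the space-time volume of such a decoder at a polynomially small
gap. We do not claim a superlinear lower bound on the number of gates.

Now consider binary phase-shift keying over the pure-loss channel with received
mean photon number $E>0$. The outputs are two coherent states of opposite
amplitude. They span a two-dimensional space and do not commute, so the
decomposition of Section~\ref{sec:KI} has one block and no redundant factor.
The uniform distribution is optimal for this alphabet, and
\begin{equation}
K=\chi=h_2\big([1+e^{-2E}]/2\big),
\end{equation}
where $h_2$ is the binary entropy. Theorem~\ref{thm:intro} applies for every
$E>0$, with a constant that depends on $E$.

It is instructive to compare this with the fraction of collectively decoded bits
in \cite{WLH13}, which tends to zero as $E$ grows. The storage that
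Theorem~\ref{thm:late} requires moves in the opposite direction and tends to one
qubit per early output. At large $E$ only a few bits are gained over a product
measurement. To gain essentially all of them, however, the receiver must keep
essentially the whole signal coherent.

\section{Tightness of the Bounds}\label{sec:tight}

In this section $p$ achieves capacity, so every input is admissible. Draw at most
$2^{MR}$ codewords of length $M$ independently from $p^{\otimes M}$. Hayashi's
bound \cite{H07} states that the expected error probability of the best
measurement is at most
\begin{equation}\label{eq:hayashi}
4\cdot2^{aMR}\Big(\sum_xp_x\Tr\{\rho_x^{1-a}\tau^a\}\Big)^M,\qquad0\le a<1 .
\end{equation}
The next statement is the usual concatenation of a short joint measurement with
a classical code \cite{CGZ16}. We include it for comparison.

\begin{proposition}\label{prop:block}
For all small $\eps>0$, there are an input and a circuit receiver with gap at
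most $\eps$ and spread $O(\eps^{-2}\log(1/\eps))$.
\end{proposition}

\begin{proof}
The logarithm of the sum in \eqref{eq:hayashi} is smooth in $a$, vanishes at
$a=0$, and has derivative $-\chi$ there. So it is at most $-a\chi+va^2$ on
$[0,1/2]$, for some constant $v\ge1$. Take $R=\chi-\eps/2$ and $a=\eps/(4v)$. Then
some code has error probability at most $4\cdot2^{-M\eps^2/(16v)}$. By
\eqref{eq:fano}, its gap is at most $\eps$ for a suitable
$M=O(\eps^{-2}\log(1/\eps))$. Since $R\le\log d$, the measurement is a single gate
that writes its result into the $M$ output qudits. The spread is $M$.
\end{proof}

Repeating this receiver on many blocks and adding a classical outer code gives
vanishing error at any rate below $\chi-\eps$, with the same spread. Under the
assumptions of Theorem~\ref{thm:main}, the least spread that achieves gap $\eps$
therefore lies between $\Omega(\eps^{-1})$ and $O(\eps^{-2}\log(1/\eps))$.

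Theorem~\ref{thm:late} is sharp in two respects. Fix $0<\delta\le1/2$, let
$t=\lfloor\delta N\rfloor$, and let $N\to\infty$.

First, condition \eqref{eq:hyp} is necessary up to the value of $\theta$. By
\eqref{eq:hayashi}, a random code of any rate below $(1-\delta)\chi$ can be
decoded from $B_S$ alone, with vanishing error on average over $T$. So a gap of
$\delta\chi+o(1)$ needs no quantum storage.

Second, the constant $K$ cannot be increased. Use a random code of any rate below
$\chi$, and compress the early outputs as in \cite{KI01}. That is, measure each
label $b$, discard the factors $B''_b$, and project the factors $B'_b$ onto their
typical subspace given the labels. This takes $(K+o(1))(N-t)$ qubits. On average
over the code, the early outputs are in the state $\tau^{\otimes S}$, so the
projection succeeds with probability $1-o(1)$. The receiver later prepares the
states $\nu_b$ again. By the gentle measurement lemma, this restores the codeword
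state with vanishing average error, and ordinary decoding then succeeds.

\section{Conclusion}

We have shown that classical post-processing cannot replace quantum depth in a
capacity-achieving receiver. For every binary-input channel with noncommuting
finite-dimensional outputs and every code, a gap of $\eps$ requires light cones
of average size $\Omega(1/\eps)$, and hence $\log(1/\eps)-O(1)$ layers of
two-qudit gates. Entangled ancillas and a final Clifford circuit do not change
this. The reason is that, near capacity, almost none of the quantum part of the
signal can be measured until almost every output has had a chance to influence
the measurement.

Several questions remain. The optimal spread is known only to lie between
$\eps^{-1}$ and roughly $\eps^{-2}$. We do not know whether depth
$O(\log(1/\eps))$ is attainable with two-qudit gates, because the receiver in
Proposition~\ref{prop:block} uses one large gate. Our constant $c$ comes from the
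compactness argument in Lemma~\ref{lem:rigid}, and an explicit value for the
bosonic channel would be useful for experiments. Finally, our method says nothing
once a classical computer may choose later gates instantly on the basis of all
earlier results. It would be interesting to know whether a bounded number of such
rounds, each of bounded depth, can reach capacity with a bounded number of qubits
per channel use.

\begin{thebibliography}{99}\small

\bibitem{A09} E.~Arikan. Channel polarization: A method for constructing
capacity-achieving codes for symmetric binary-input memoryless channels.
\emph{IEEE Trans. Inf. Theory} 55:3051--3073, 2009.

\bibitem{BHJW01} H.~Barnum, P.~Hayden, R.~Jozsa, and A.~Winter. On the reversible
extraction of classical information from a quantum source.
\emph{Proc. R. Soc. Lond. A} 457:2019--2039, 2001.

\bibitem{CGZ16} H.~W. Chung, S.~Guha, and L.~Zheng. Superadditivity of quantum
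channel coding rate with finite blocklength joint measurements.
\emph{IEEE Trans. Inf. Theory} 62:5938--5959, 2016.

\bibitem{DCY26} Z.~Du, S.~Cheng, H.~Ye, J.~Chen, X.~Yuan, and X.~Ma.
Complexity-driven transitions in quantum observation. arXiv:2606.09765, 2026.

\bibitem{FN98} A.~Fujiwara and H.~Nagaoka. Operational capacity and
pseudoclassicality of a quantum channel.
\emph{IEEE Trans. Inf. Theory} 44:1071--1086, 1998.

\bibitem{GC99} D.~Gottesman and I.~L. Chuang. Demonstrating the viability of
universal quantum computation using teleportation and single-qubit operations.
\emph{Nature} 402:390--393, 1999.

\bibitem{H07} M.~Hayashi. Error exponent in asymmetric quantum hypothesis testing
and its application to classical-quantum channel coding.
\emph{Phys. Rev. A} 76:062301, 2007.

\bibitem{HJPW04} P.~Hayden, R.~Jozsa, D.~Petz, and A.~Winter. Structure of states
which satisfy strong subadditivity of quantum entropy with equality.
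\emph{Commun. Math. Phys.} 246:359--374, 2004.

\bibitem{Hol98} A.~S. Holevo. The capacity of the quantum channel with general
signal states. \emph{IEEE Trans. Inf. Theory} 44:269--273, 1998.

\bibitem{JRSWW18} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and A.~Winter.
Universal recovery maps and approximate sufficiency of quantum relative entropy.
\emph{Ann. Henri Poincar\'e} 19:2955--2978, 2018.

\bibitem{KI01} M.~Koashi and N.~Imoto. Teleportation cost and hybrid compression
of quantum signals. arXiv:quant-ph/0104001, 2001.

\bibitem{KI02} M.~Koashi and N.~Imoto. Operations that do not disturb partially
known quantum states. \emph{Phys. Rev. A} 66:022318, 2002.

\bibitem{MPPR26} A.~Mandal, C.~Piveteau, H.~D. Pfister, and J.~M. Renes.
Efficient capacity-achieving entanglement generation with application to
pure-loss Bosonic channels. arXiv:2610.03674, 2026.

\bibitem{M08} A.~Montanari. Estimating random variables from random sparse
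observations. \emph{Eur. Trans. Telecommun.} 19:385--403, 2008.

\bibitem{PSS07} M.~Peleg, A.~Sanderovich, and S.~Shamai. On extrinsic information
of good binary codes operating over Gaussian channels.
\emph{Eur. Trans. Telecommun.} 18:133--139, 2007.

\bibitem{PR22} C.~Piveteau and J.~M. Renes. Quantum message-passing algorithm for
optimal and efficient decoding. \emph{Quantum} 6:784, 2022.

\bibitem{PS70} R.~T. Powers and E.~St\o rmer. Free states of the canonical
anticommutation relations. \emph{Commun. Math. Phys.} 16:1--33, 1970.

\bibitem{R17} J.~M. Renes. Belief propagation decoding of quantum channels by
passing quantum messages. \emph{New J. Phys.} 19:072001, 2017.

\bibitem{RMG17} M.~Rosati, A.~Mari, and V.~Giovannetti. Capacity of
coherent-state adaptive decoders with interferometry and single-mode detectors.
\emph{Phys. Rev. A} 96:012317, 2017.

\bibitem{SW97} B.~Schumacher and M.~D. Westmoreland. Sending classical
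information via noisy quantum channels. \emph{Phys. Rev. A} 56:131--138, 1997.

\bibitem{SW01} B.~Schumacher and M.~D. Westmoreland. Optimal signal ensembles.
\emph{Phys. Rev. A} 63:022308, 2001.

\bibitem{SV97} S.~Shamai and S.~Verd\'u. The empirical distribution of good
codes. \emph{IEEE Trans. Inf. Theory} 43:836--846, 1997.

\bibitem{TG14} M.~Takeoka and S.~Guha. Capacity of optical communication in loss
and noise with general quantum Gaussian receivers.
\emph{Phys. Rev. A} 89:042309, 2014.

\bibitem{V03} L.~Vaidman. Instantaneous measurement of nonlocal variables.
\emph{Phys. Rev. Lett.} 90:010402, 2003.

\bibitem{WG13} M.~M. Wilde and S.~Guha. Polar codes for classical-quantum
channels. \emph{IEEE Trans. Inf. Theory} 59:1175--1187, 2013.

\bibitem{WLH13} M.~M. Wilde, O.~Landon-Cardinal, and P.~Hayden. Towards efficient
decoding of classical-quantum polar codes. In \emph{Proc. TQC 2013}.
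arXiv:1302.0398.

\bibitem{W16} A.~Winter. Tight uniform continuity bounds for quantum entropies.
\emph{Commun. Math. Phys.} 347:291--313, 2016.

\bibitem{WCD26} L.~H. Wolff, M.~Christandl, B.~Durhuus, C.~Hirche, and A.~Winter.
Incompressible quantum information. arXiv:2611.28361, 2026.

\end{thebibliography}
\end{document}
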